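# Shortest Stabilising Sequences for Single-Peaked Kemeny Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many sequential Kemeny updates it takes to stabilise $n$ voters with single-peaked rankings of $m$ candidates in an undirected network $(V,E)$, when the update order is chosen optimally. We show that $n\cdot\min\{m,|E|\}$ updates always suffice, and we prove a matching lower bound for each term in a range of parameters. For $m\le n$, there are instances of bounded degree in which every order takes $\Omega(nm)$ updates. For $1\le d\le n^{1/3}/\log n$, there are instances with $O(dn)$ edges and $2^{O(d^2\log^2 n)}$ candidates in which every order takes $\Omega(dn^2)$ updates. Thus, with enough candidates, $\Omega(n^{7/3}/\log n)$ updates can be unavoidable, whereas $2n$ suffice for two candidates.

## 1 Introduction

A campaigner who decides when the members of a network reconsider their opinions has two concerns: where the process ends, and how long it takes to get there. With two opinions and majority updates, the second concern is minor. The most favourable stable state can be reached with every voter changing their mind at most twice [3, 5].

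Bredereck, George, Israel, and Kellerhals [6] carried this idea over to single-peaked rankings. Their greedy sequence spends at most $2n$ updates on spreading an extreme opinion as far as possible, and it then stabilises the remaining voters. Under Kemeny's rule, their guarantee for this last step is $|E|\binom m2$ updates, which holds for every order. It is natural to hope that a good order makes this step linear too. We show how far it can be shortened, and that the hope fails. The paper is organised around three questions, and Table 1 collects the answers.

| Networks | Candidates | Upper bound | Lower bound |
|---|---|---|---|
| all | $m\le n$ | $nm$ | $\Omega(nm)$ |
| degree at most a large constant | any $m$ | $O(n\min\{m,n\})$ | $\Omega(n\min\{m,n\})$ |
| $O(dn)$ edges, $d\le n^{1/3}/\log n$ | $m\ge 2^{c\,d^2\log^2 n}$ | $O(dn^2)$ | $\Omega(dn^2)$ |
| all | unrestricted | $O(n^3)$ | $\Omega(n^{7/3}/\log n)$ |

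*Table 1: Worst-case length of a shortest stabilising sequence of Kemeny updates. Here $c$ is an absolute constant.*

**How short can a stabilising sequence be made? (Section 3)** For two opinions, Frischknecht, Keller, and Wattenhofer [10] show that the best order takes linearly many updates, while the worst can take quadratically many. For rankings, the bound of [6] concerns the worst order, and Zehmakan [12] analyses random orders of pairwise swaps. We show that the best order takes at most $n\min\{m,|E|\}$ updates. The first term uses the structure of the single-peaked domain. The second comes from updating the voters cyclically and applying the classical energy argument [8].

**Is the dependence on the number of candidates necessary? (Section 4)** We prove that it is for all $m\le n$, already in networks of bounded degree. A sequence of Kemeny updates has to stabilise many two-opinion processes at once. This connects our question to the *fixing words* of Aracena, Gadouleau, Richard, and Salinas [2], which stabilise a Boolean network from every initial state. They obtain a quadratic lower bound by letting fixed control bits select one of many paths, and we borrow that idea. Their networks are directed and use monotone functions other than majority, so their bound does not apply here. Eppstein [7] similarly hides paths in sparse graphs to bound non-adaptive shortest-path algorithms, at the loss of a logarithmic factor. We avoid such a loss by using Euler tours of an expander.

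**Can more than quadratically many updates be unavoidable? (Section 5)** Our main result is that they can. For average degree up to $n^{1/3}/\log n$ and sufficiently many candidates, the guarantee $n|E|$ of cyclic updating is optimal up to a constant factor. We send many waves along the same paths, using a variant of the transistor gadget that Frischknecht et al. [10] devised for simultaneous updates. Their waves run on a known clock. Ours must survive every update order, including orders that stall parts of the network for a long time, and most of our proof deals with this.

## 2 Preliminaries

A *network* is a simple undirected graph $G=(V,E)$ on $n$ voters. Logarithms are binary, and all constants hidden in asymptotic notation are absolute.

**Kemeny Updates.** There are $m\ge2$ candidates on the axis $c_1\rhd\dots\rhd c_m$. A ranking is *single-peaked* if, for every $t$, its top $t$ candidates form an interval of the axis. Equivalently, it never ranks $c_j$ below both $c_i$ and $c_l$ when $i<j<l$. A profile $\mathcal P$ assigns such a ranking to each voter.

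We use the update rule of [6]. The active voter considers the *Kemeny rankings* of their neighbourhood, that is, the rankings with minimum total Kendall tau distance to the neighbours' rankings. Among these, the voter adopts a single-peaked one closest to their current ranking. A state is *stable* if no update changes it.

**Update Sequences.** We view an update sequence as a word over $V$, whose $s$-th letter is updated at *time* $s$. A *factor* is a contiguous part of a word. A word *contains* another if the latter is a subsequence, not necessarily contiguous. We write $\operatorname{stab}(G,\mathcal P)$ for the minimum length of a word that leads from $\mathcal P$ to a stable state. Every letter of a shortest such word changes an opinion.

**Colourings.** A *colouring* is a map $V\to\{0,1\}$. In a *majority update*, a vertex takes the colour held by a strict majority of its neighbours and keeps its colour in case of a tie. For $i<j$, let $x_{ij}$ be the colouring in which a voter has colour $1$ exactly if they prefer $c_j$ to $c_i$.

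**Lemma 1.** *A Kemeny update of a voter $v$ performs a majority update of $v$ in every colouring $x_{ij}$.*

*Proof.* Take two copies of each neighbour's ranking and one copy of the ranking of $v$. The majority relation $r$ of an odd number of single-peaked rankings is a linear order [4]. Any two majorities intersect, so $r$ never ranks $c_j$ below both $c_i$ and $c_l$ for $i<j<l$. Hence $r$ is single-peaked.

The ranking $r$ follows the neighbours on each pair where they have a strict majority, and it follows $v$ on all other pairs. It therefore minimises the contribution of every pair to the total distance. So the Kemeny rankings are exactly those that follow all strict majorities, and $r$ is the unique one closest to the ranking of $v$. ∎

**Observation 1.** *For any collection of at most $\lfloor m/2\rfloor$ colourings, there is a profile such that every word stabilising the profile stabilises each of these colourings under majority updates.*

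*Proof.* Every voter puts $\{c_1,c_m\}$ in the last two positions, $\{c_2,c_{m-1}\}$ in the two positions before, and so on. If $m$ is odd, the middle candidate comes first. The ranking is single-peaked however each pair is ordered. We can thus prescribe the colourings $x_{i,m+1-i}$ freely and apply Lemma 1. ∎

Results marked ★ are proved in the appendix.

## 3 Short Stabilising Sequences

There are $\binom m2$ colourings to stabilise, but single-peakedness lets us treat them in $\lfloor m/2\rfloor$ groups.

**Theorem 1.** *Every network $G=(V,E)$ with a single-peaked profile $\mathcal P$ satisfies $\operatorname{stab}(G,\mathcal P)\le n\cdot\min\{m,|E|\}$.*

*Proof.* Every change in a colouring reduces its number of bichromatic edges. A pass through all voters changes every colouring that is unstable at the start of the pass. Hence $|E|$ passes stabilise all $x_{ij}$ simultaneously.

For the other bound, we first show that $x_{i'j'}\ge x_{ij}$ pointwise whenever $i'\le i$ and $j'\le j$. Suppose a voter prefers $c_j$ to $c_i$. Their largest top interval without $c_i$ is then $\{c_{i+1},\dots,c_l\}$ for some $l\ge j$. Their largest top interval without $c_{i'}$ thus includes $c_{i'+1},\dots,c_l$, and in particular $c_{j'}$.

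For each $t\le\lfloor m/2\rfloor$, the pairs $(i,j)$ with $\min\{i,m+1-j\}=t$ form a chain in the componentwise order, and these chains cover all pairs. A stable colouring remains stable under all updates. It is therefore enough to stabilise one chain $y_1\ge y_2\ge\cdots$ of colourings with $2n$ updates. Call $\sum_l y_l(v)$ the *height* of $v$.

As long as some update raises a height, perform one whose resulting height $a$ is largest. This leaves all $y_l$ with $l>a$ unchanged, so the resulting heights never increase from one update to the next. Hence each voter rises at most once.

Afterwards, as long as some update lowers a height, perform one whose resulting height is smallest. By symmetry, each voter falls at most once. A fall enables no rise, because the active voter becomes stable and the others only lose neighbours of colour $1$. The chain is now stable. ∎

The *extreme opinions* are $c_1\succ\dots\succ c_m$ and its reverse. The first two steps of the greedy sequence in [6] take at most $2n$ updates. It is shown there that stabilising the network afterwards yields a stable state in which the chosen extreme opinion has as many supporters as in any reachable stable state. We obtain the following.

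**Corollary 1.** *A stable state with the maximum reachable spread of a given extreme opinion can be reached with at most $2n+n\min\{m,|E|\}$ Kemeny updates.*

## 4 A Lower Bound for Bounded Degree

We need two tools, both of which we use again in Section 5. The first lets the initial colouring program the network. A vertex with *threshold* $\theta(v)$ takes colour $1$ when updated if at least $\theta(v)$ of its neighbours have colour $1$, and it takes colour $0$ otherwise.

**Lemma 2 (★).** *Fix an integer $C\ge1$. Let $H$ be a graph whose vertices are partitioned into classes, and let $D_Q$ be the maximum degree in class $Q$. There is a graph $G\supseteq H$ with $O(\sum_Q(|Q|+D_Q))$ vertices and $O(\sum_Q|Q|(D_Q+1))$ edges that has the following property.*

*For all integer thresholds $\theta$ on $H$ that differ by at most $C$ within each class, the added vertices can be coloured so that they never change, and so that majority updates in $G$ act on $H$ as updates with thresholds $\theta$.*

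*If $H$ has bounded degree and all classes are singletons, then $G$ has bounded degree.*

The second tool supplies many paths that have no short common supersequence. We identify a path with the word listing its vertices.

**Lemma 3 (★).** *There is a constant $\Delta$ such that, for every sufficiently large $M$, some graph $X$ with $O(M)$ vertices and maximum degree at most $\Delta$ has a list of $2^M$ induced paths with these properties:*

1. *All paths lead from the same vertex $z$ to the same vertex $z'\ne z$.*
2. *No word of length at most $M^2$ contains $M$ members of the list.*

*Proof sketch.* The paths represent random Euler tours of an expander. A short word splits into few factors, each involving a small part of the expander. A random tour is so unlikely to stay within a given sequence of small sets that we can take a union bound over all such sequences. ∎

**Theorem 2.** *For all sufficiently large $n$ and all $m\ge2$, there are a network $G$ with $n$ voters and maximum degree $O(1)$ and a single-peaked profile $\mathcal P$ over $m$ candidates with $\operatorname{stab}(G,\mathcal P)=\Omega(n\min\{m,n\})$.*

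*Proof.* Apply Lemma 2 with singleton classes to the graph $X$ of Lemma 3. Choose $M=\Theta(n)$ so that the result has at most $n$ vertices, and fill up with isolated vertices.

Consider a path on the list. Colour all of $X$ with $0$. Give $z$ threshold $0$, the other path vertices threshold $1$, and the remaining vertices threshold $\Delta+1$. The path is induced, so its vertices can change only in order. The colouring is unstable until all of them have changed. Thus every word that stabilises this colouring contains the path.

Let $t=\min\{\lfloor m/2\rfloor,M\}$. Split $M$ members of the list into $\lceil M/t\rceil$ groups of size at most $t$. For some group, every word containing all its paths has length greater than $M^2/\lceil M/t\rceil\ge Mt/2$. Otherwise, concatenating one word per group would contradict Lemma 3. Applying Observation 1 to the colourings of this group proves the theorem. ∎

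## 5 A Superquadratic Lower Bound

In the proof of Theorem 2, each colouring sends one wave along one path. To go beyond $n^2$, we use each path many times.

**Theorem 3.** *There is a constant $c$ with the following property. Let $n$ be sufficiently large, let $d$ be an integer with $1\le d\le n^{1/3}/\log n$, and let $m\ge 2^{c\,d^2\log^2n}$. Then there are a network $G$ with $n$ voters and $O(dn)$ edges and a single-peaked profile $\mathcal P$ over $m$ candidates with $\operatorname{stab}(G,\mathcal P)=\Omega(dn^2)$.*

We build one network and show that every short word fails to stabilise some colouring of it. The network consists of *cells*, each holding a path that takes long to recolour. Two *fronts* travel between the cells. One recolours paths from $0$ to $1$ and the other from $1$ to $0$, so each restores the paths that the other needs.

A word may stall one front in order to let the other run out of paths. We therefore divide the word into *rounds*, in each of which it serves almost all cells. In a short round, a front uses up few paths. In a long round, the word neglects some cells, and a front can wait in one of them.

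### 5.1 The Network

For a sufficiently large constant $C_0$, set
$$b=\lceil10\log n\rceil,\qquad g=2000b+8,\qquad q=gd,\qquad k=1000q,$$
$$M=\lfloor n/(C_0k)\rfloor,\qquad \tau=qM^2,\qquad T=dq\tau .$$
Then $T=\Theta(dn^2)$ and $T\le n^3$. Since $dk^2=O(n/\log n)$ and $k=O(n^{1/3})$, we have $M\ge dk$ and $M\ge\sqrt n$ for large $n$.

Take $X$, $z$, and $z'$ from Lemma 3, and let $h=\lceil\sqrt{|V(X)|}\rceil$. Partition $V(X)$ into at most $h$ *parts* of size at most $h$, and declare $\{z\}$ to be one additional part.

The graph $H$ consists of $k$ cells. Each cell has a copy of $X$ and the following further vertices.

**Gadgets.** For each colour $\gamma\in\{0,1\}$ and each *level* in $\{1,\dots,d\}$, there is one *$\gamma$-gadget*. It consists of an *entry*, $h+1$ *controls*, one *driver* per part, a *latch*, and an *exit*.

- Each control is adjacent to the entry and to all drivers of the gadget.
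- Each driver is adjacent to all vertices of its part.
- The latch is adjacent to the entry, the exit, and $z'$.

**Hubs.** There are two *hubs* $\alpha$ and $\beta$. Each is adjacent to all other vertices of the cell, including the ports defined next.

**Ports.** Entries, exits, and hubs are called *terminals*. Two terminals in different cells are *compatible* if one of them is a hub or if their levels differ by at most one. For each ordered pair $(t,t')$ of compatible terminals, there is a *port* adjacent to $t$ and $t'$. It belongs to the cell of $t$ and *points to* the cell of $t'$.

A cell has $O(dk)$ ports, and each entry or exit is adjacent to $O(k)$ ports. As $d^2\le dk\le M$, a cell has $O(M)$ vertices.

Within each cell, let every terminal, $z$, and $z'$ form singleton classes. The other five classes are the controls of $0$-gadgets, the controls of $1$-gadgets, the drivers, the rest of $X$, and the latches together with the ports. Each cell then contributes $O(M)$ to the vertex bound of Lemma 2 and $O(dM)$ to the edge bound.

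Let $G$ be the graph given by Lemma 2 with $C=\Delta+6$. It has $O(dn)$ edges and, by the choice of $C_0$, at most $n$ vertices. We fill up with isolated vertices.

**Proposition 1.** *There is a set of $2^{O(d^2\log^2n)}$ colourings of $G$ such that no word of length at most $T$ stabilises all of them.*

Theorem 3 follows from Proposition 1 and Observation 1. The rest of this section proves the proposition.

Fix a word $w$ of length at most $T$. The vertices outside $H$ will never change, so we delete them from $w$. Extend $w$ to a word $w^*$ of length $n^4$ by listing $V(H)$ repeatedly. It suffices to find a colouring in which $w^*$ changes some vertex after time $T$.

### 5.2 Dividing the Word into Rounds

We first select in each cell a path from the list, called its *line*. We also declare each cell to be either *real* or a *dummy*.

**Lemma 4.** *These choices can be made, using only the first $n^5$ paths of the list, so that the following hold.*

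1. *Every factor of $w^*$ of length $\tau$ contains the lines of fewer than $q$ cells.*
2. *At least $k/2$ cells are real.*
3. *If a factor of $w^*$ contains every port of a cell that points to a dummy, then the ports of that cell missing from the factor point to at most $b$ cells.*

*Proof.* Fix a cell. For each starting position in $w^*$, consider the longest factor with at most $M^2$ letters from this cell. By Lemma 3, it contains fewer than $M$ members of the list. Since $n^4M\le n^5\le2^M$, one of the first $n^5$ paths is contained in none of these factors. Take it as the line. A factor containing $q$ lines then has more than $qM^2=\tau$ letters, which proves (1).

Make each cell a dummy independently with probability $1/2$. Then (2) holds with probability at least $1/2$. For a fixed cell and factor, (3) fails with probability at most $2^{-b}\le n^{-10}$. There are at most $n^9$ such pairs, so some choice satisfies both (2) and (3). ∎

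The *test words* of a real cell are the following:

- the word consisting of $\alpha$, the line, and $\beta$;
- the word $\alpha v\beta$ for each non-hub vertex $v$ of the cell, except for ports pointing to real cells.

A real cell is *complete* in a factor if the factor contains all its test words. In that case the factor contains the line and every non-port vertex of the cell, and Lemma 4(3) applies.

We now cut $w^*$ into consecutive *rounds* $I_1,I_2,\dots$. A round is *long* if it has more than $q\tau$ letters, and *short* otherwise. We maintain a *pool*, which initially consists of all real cells. Let
$$r_j=q-g\cdot(\text{number of long rounds before round } j).$$
Round $I_j$ is the shortest factor directly following the previous rounds in which at most $r_j$ cells of the pool are incomplete. If $I_j$ is long, then directly after defining $I_{j+3}$ we remove two cells from the pool. These are the *parking cells* of round $j$, and we choose them in Lemma 5. We stop ten rounds after the round that includes time $T$.

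This process is well defined. After time $T$, every factor of length $(|V(X)|+3)|V(H)|=O(qM^2)$ contains all test words. For large $n$, this length is below $q\tau$, so all rounds starting after time $T$ are short. Any $d$ long rounds together have more than $T$ letters. Hence there are at most $d$ long rounds, we always have $r_j\ge0$, and all rounds fit into $w^*$. The pool always has at least $k/2-2d\ge498q$ cells.

**Lemma 5.** *The two parking cells of a long round $j$ can be chosen so that each has the following properties.*

1. *It is incomplete in $I_j$ and complete in $I_{j+2}$.*
2. *In each of $I_{j+1}$ and $I_{j+3}$, at most $q$ complete cells have a missing port that points to it.*

*Proof.* Appending one letter to a factor completes at most one cell. So exactly $r_j$ cells of the pool are incomplete when $I_j$ is defined. At most six of them leave the pool before we choose, namely the parking cells of rounds $j-3$, $j-2$, and $j-1$. Among the rest, at most $r_{j+2}\le r_j-g$ are incomplete in $I_{j+2}$. Thus at least $g-6$ available cells satisfy (1).

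In any round, the missing ports of a complete cell point to at most $b$ cells. Hence at most $kb/q=1000b$ cells violate (2) in each of the two rounds. At least $g-6-2000b=2$ cells remain. ∎

We assign one parking cell of each long round to each colour. The cells that never leave the pool are *work cells*. A work cell is *reliable* in round $j$ if it is complete in $I_j$ and $I_j$ contains each of its ports that points to a parking cell of round $j-1$ or $j-3$. By $r_j\le q$ and Lemma 5, at most $5q$ work cells are unreliable in any round.

### 5.3 Programming the Cells

We next describe initial colours and thresholds on $H$. Write $\bar\gamma=1-\gamma$. Every vertex to which we give no role is *frozen*: it has colour $0$ and a threshold that is never reached. We specify these thresholds at the end of the proof.

A *$\gamma$-relay* starts with colour $\bar\gamma$. When updated, it takes colour $\gamma$ exactly if one of its non-frozen neighbours has colour $\gamma$. For $\gamma=1$ its threshold is $1$, and for $\gamma=0$ it is the number of non-frozen neighbours.

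In Section 5.4 we turn some ports into $\gamma$-relays. They lead from the exit of a $\gamma$-gadget to entries of unused $\gamma$-gadgets, either directly or through a parking cell. For each $\gamma$, these connections form a rooted tree, so nothing behind an exit changes before that exit does.

**Work Cells.** Give the lines of at least $249q$ work cells colour $0$, and the lines of the remaining work cells, again at least $249q$, colour $1$. Consider a work cell whose line starts with colour $y$. All vertices of a $\gamma$-gadget start with colour $\bar\gamma$, and the rules are as follows.

| Vertices | Rule |
|---|---|
| entry, controls, and exit of a $\gamma$-gadget | $\gamma$-relay |
| drivers | threshold $h+1$ |
| latches | threshold $2$ |
| inner vertices of the line | threshold $d-y+2$ |
| $z$ and $z'$ | threshold $2(d-y)+2$ |

A $\gamma$-gadget is *dormant* if all its vertices have colour $\bar\gamma$, and *spent* if all have colour $\gamma$. It is *triggered* when a relay port leading to its entry takes colour $\gamma$.

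A driver has $h+1$ controls but at most $h$ neighbours in $X$. A latch has two of its three non-frozen neighbours inside its gadget. Consequently, whatever happens on the line, a spent gadget never changes, and a dormant gadget does not change until it is triggered.

The cell is *at rest with colour $y'$* if its whole line has colour $y'$, every gadget is dormant or spent, and exactly $d-y+y'$ gadgets currently have colour $1$. Initially the cell is at rest with colour $y$. We call the process in the next lemma a *passage*.

**Lemma 6.** *Suppose a work cell is at rest with colour $\bar\gamma$ and one dormant $\gamma$-gadget is triggered. As long as no other gadget of the cell is triggered, the following hold.*

1. *The line changes to $\gamma$ in order from $z$ to $z'$, and the exit of the gadget changes only afterwards.*
2. *After six further rounds in which the cell is complete, the gadget is spent and the cell is at rest with colour $\gamma$.*

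*Proof.* At rest with colour $y'$, an inner line vertex has $d-y+3y'$ neighbours of colour $1$, while $z$ and $z'$ have $2(d-y)+3y'$. So the line is stable, and a line vertex takes colour $\gamma$ exactly when at least two of its neighbours have changed to $\gamma$. Threshold rules are monotone and the trigger is a change to $\gamma$. Hence all resulting changes are to $\gamma$.

Only three neighbours of a line vertex can change: its driver in the triggered gadget, its predecessor, and its successor. Here the additional driver counts as the predecessor of $z$, and the latch counts as the successor of $z'$. The exit changes only after the latch, so the latch needs both the entry and $z'$. By backward induction along the line, each line vertex changes before its successor and therefore needs both its driver and its predecessor. This proves (1).

For (2), the six rounds suffice to change, in turn, the entry, the controls, the drivers, the line, the latch, and the exit. The number of gadgets of colour $1$ changes by $\gamma-\bar\gamma$, as required for being at rest. ∎

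**Parking Cells.** For a parking cell of round $j$, fix a test word that $I_j$ does not contain, and call it the *parking word*. To use the cell with colour $\gamma$, we give the vertices of this word colour $\bar\gamma$. A $\gamma$-relay port from a work cell leads to $\alpha$, and we regard this port as preceding the word. Further $\gamma$-relay ports lead away from $\beta$.

Each vertex of the word follows this threshold rule: it takes colour $\gamma$ exactly if its number of non-frozen neighbours of colour $\gamma$ is at least the number of its neighbours that precede it.

The word has no other non-frozen neighbours. Indeed, if it includes a port, then that port points to a dummy, and dummies are entirely frozen. Consecutive vertices of the word are adjacent. By induction, its vertices change in order, each at its first update after its predecessor has changed, and they never change back.

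### 5.4 Keeping Two Fronts Alive

Front $\gamma\in\{0,1\}$ launches passages through $\gamma$-gadgets. It does so at certain times, called its *releases*. Both fronts are released at time $0$, which we regard as a short round $0$. We process all releases up to time $T$ chronologically, starting with front $0$. Let $N_\gamma$ be the number of passages that front $\gamma$ has launched so far.

Consider a release of front $\gamma$ at time $s$ in round $j$. The front launches $\max\{1,N_{\bar\gamma}-N_\gamma\}$ passages. Its next release is the time at which the exit of the last passage in this batch changes. That exit is the *source* of the next release.

We choose the passages one after another. The $\nu$-th passage of front $\gamma$ overall uses the $\gamma$-gadget of level $\lceil\nu/(10q)\rceil$ in a work cell that meets these conditions:

- **(a)** Its line has colour $\bar\gamma$ once all passages launched so far have finished.
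- **(b)** No passage has been launched in it during rounds $j-9,\dots,j$.
- **(c)** The gadget in question has not been used.
- **(d)** It is reliable in rounds $j+1,\dots,j+10$.
- **(e)** The $\tau$ letters after time $s$ do not contain its line.
- **(f)** If $s>0$, then $I_{j+1}$ contains each port of the source's cell that points to it.

The chosen gadgets are triggered as follows.

- If $s=0$, there is one passage. Its entry gets the constant rule of taking colour $\gamma$, so the gadget counts as triggered from the start.
- If $s>0$ and round $j$ is short, the port $(\text{source},\text{entry})$ becomes a $\gamma$-relay for each chosen entry.
- If round $j$ is long, we use its parking cell for colour $\gamma$, with hubs $\alpha$ and $\beta$. The port $(\text{source},\alpha)$ becomes a $\gamma$-relay, and so does the port $(\text{entry},\beta)$ for each chosen entry.

All these ports belong to work cells. The newly unfrozen vertices keep colour $\bar\gamma$ up to time $s$, and a $\gamma$-relay does not distinguish such a neighbour from a frozen one. Our choices therefore do not alter the run up to time $s$. By (b), they do not disturb passages in progress either, as the next lemma confirms.

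**Lemma 7.** *The choices above are always possible. For a release at time $s\le T$ in round $j$, the following hold.*

1. *Its passages finish by the end of round $j+9$.*
2. *The next release of the same front is later than $s+\tau$.*
3. *If round $j$ is long, that next release lies in a later round.*

*Proof.* We use induction over the releases. Assume the lemma for all earlier ones.

*The fronts stay balanced.* By (2) and (3), a front has at most $q$ releases in a short round and at most one in a long round, counting the current release. In particular, no parking cell is used twice. By (1), the releases of one front since the last release of the other lie within ten rounds, so there are at most $10q$ of them.

Directly after a release of front $\bar\gamma$, the difference $\delta=N_\gamma-N_{\bar\gamma}$ is at most $0$. Each release of front $\gamma$ replaces $\delta$ by $\max\{\delta+1,0\}$. Hence
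$$|N_0-N_1|\le10q$$
throughout, and a batch has at most $10q$ passages.

*The required gadgets and ports exist.* Each release increases $\max\{N_0,N_1\}$ by at most one. By (2), there are at most $2(T/\tau+1)=2dq+2\le10dq$ releases up to time $T$. So no level exceeds $d$. By the bound on the batch size, each new level differs from the level of the source by at most one. Moreover, the source's passage was launched in one of the rounds $j-9,\dots,j$. Thus (b) excludes the source's cell, and by (d) that cell is reliable in round $j+1$.

*A suitable cell exists.* At least $249q-10q=239q$ work cells satisfy (a). Rounds $j-9,\dots,j$ have had at most $20q$ releases. In these rounds $N_0+N_1$ therefore grows by at most $2\cdot20q+10q$, so (b) excludes at most $50q$ cells. Conditions (c) and (d) exclude at most $10q$ and $50q$ cells. By Lemma 4, conditions (e) and (f) exclude at most $q$ and $b\le q$ cells. In total, at most $112q<239q$ cells are excluded.

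*The timing is as claimed.* By (a), (b), and the induction hypothesis, every chosen cell is at rest with colour $\bar\gamma$. Condition (b) prevents further launches in it until round $j+10$.

If $s=0$, the gadget is triggered at once. If $s>0$ and round $j$ is short, then (f) ensures that all chosen gadgets are triggered by the end of round $j+1$.

Now let round $j$ be long. The source's cell is reliable in round $j+1$, so the port leading to $\alpha$ changes by the end of that round. The parking cell is complete in $I_{j+2}$, so $\beta$ changes by the end of round $j+2$. By (d), all chosen gadgets are triggered by the end of round $j+3$. On the other hand, the parking word changes in order after time $s$ and is not contained in $I_j$. Hence $\beta$ does not change during round $j$, which proves (3).

In all cases, (d) and Lemma 6(2), applied to rounds $j+4,\dots,j+9$, give (1). Finally, by Lemma 6(1), the letters between time $s$ and the next release contain the line of a chosen cell. Together with (e), this gives (2). ∎

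*Proof of Proposition 1.* By Lemma 7, the last release of a front up to time $T$ is followed by a release after time $T$. At that moment an exit changes colour. So the colouring is not stable after $w$.

To apply Lemma 2, we must choose the thresholds of the frozen vertices so that thresholds differ by at most $C=\Delta+6$ within each class. Singleton classes impose no restriction. An entirely frozen class gets a common threshold exceeding all its degrees, which covers dummies and unused parking cells. Latches and ports have degree at most five, so thresholds between $0$ and $6$ suffice for them. Three cases remain.

- *Work cells.* The controls in one class share a threshold, as do the drivers. A vertex of $X$ outside the line always has at most $d+1$ drivers of colour $1$. Threshold $d+\Delta+2$ therefore freezes it, and this is within $C$ of the threshold $d-y+2$ on the line.
- *Parking cells with a parking word $\alpha v\beta$.* Every control, driver, and vertex of $X$ has at most three non-frozen neighbours. Thresholds between $0$ and $4$ suffice.
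- *Parking cells whose parking word includes the line.* Controls and drivers are entirely frozen. Every vertex of $X$ has at most $\Delta+2$ non-frozen neighbours, so thresholds between $0$ and $\Delta+3$ suffice.

Lemma 2 now yields a colouring of $G$ that $w$ does not stabilise.

It remains to count the colourings that arise as $w$ varies. Such a colouring is determined by the lines, roles, and initial colours of the $k$ cells, at most $2d$ parking words, two initial entries, and $O(dq)$ relay ports. These are $O(dq)$ choices, each among $n^{O(1)}$ options. Hence at most $n^{O(dq)}=2^{O(d^2\log^2n)}$ colourings arise. ∎

Taking $d=\lfloor n^{1/3}/\log n\rfloor$ in Theorem 3 gives the following.

**Corollary 2.** *For all sufficiently large $n$, there are a network with $n$ voters and a single-peaked profile over $2^{O(n^{2/3})}$ candidates from which every sequence of Kemeny updates that reaches a stable state has length $\Omega(n^{7/3}/\log n)$.*

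## 6 Conclusion

The stabilising step of the greedy sequence of Bredereck et al. [6] can be shortened from $|E|\binom m2$ to $n\min\{m,|E|\}$ updates. In the worst case, this is optimal up to a constant factor when $m\le n$, when the degree is bounded by a large constant, and when the average degree is at most $n^{1/3}/\log n$ and there are sufficiently many candidates. The lower bounds hold for every stable state one may aim at.

We have not determined the worst case for dense networks with many candidates, where it lies between $\Omega(n^{7/3}/\log n)$ and $O(n^3)$. Also, our superquadratic bound needs at least quasi-polynomially many candidates. Can polynomially many candidates already force more than $O(n^2)$ updates?

## Appendix

### A Additional Material for Section 4

#### A.1 Proof of Lemma 2

We first construct a *block of weight $t\ge1$* for a set $Q$ of $s$ vertices. This is a set of new vertices in which each vertex of $Q$ has a prescribed number of neighbours, at most $t$.

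Let $p=\max\{t,\lceil\sqrt{st}\rceil\}$. Going through $Q$ vertex by vertex, distribute the required edges cyclically over $p$ new vertices. No parallel edges arise, as $t\le p$. Each new vertex receives at most $e=\lceil st/p\rceil\le p$ edges. Add $p+2$ further vertices, and join all $2p+2$ new vertices by an $(e+1)$-regular graph.

Every vertex of the block has more neighbours inside the block than outside, so a monochromatic block never changes. The block has $O(t+\sqrt{st})$ vertices. Since $p\le st$, it has $O(st)$ incident edges.

Now consider a class $Q$. Let $W=2^i-1$ be the smallest number of this form with $W\ge D_Q+C$. We attach the following blocks:

- *shared* blocks of weights $1,2,4,\dots,2^{i-1}$, in each of which every $v\in Q$ has exactly as many neighbours as the weight;
- for every $v\in Q$, a further $C$ *private* blocks of weight $1$ for the set $\{v\}$, each with one neighbour of $v$;
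- a *padding* block of weight $W$, in which $v\in Q$ has $W+1-C-\deg_H(v)$ neighbours.

Every $v\in Q$ now has degree $2W+1$. Summing the geometric series shows that we added $O(|Q|+W+\sqrt{|Q|W})=O(|Q|+D_Q)$ vertices and $O(|Q|(D_Q+1))$ edges. If $|Q|=1$ and $D_Q=O(1)$, all degrees are bounded.

Given $\theta$, we may clip its values on $Q$ to the interval $[0,D_Q+1]$. This changes no update and increases no difference. Let $\theta^*=\max\{1,\max_{v\in Q}\theta(v)\}$. Give colour $1$ to shared blocks of total weight $W+1-\theta^*$, which lies in $[0,W]$. For each $v\in Q$, also give colour $1$ to $\theta^*-\theta(v)\le C$ of its private blocks. All other blocks get colour $0$.

Then $v$ has exactly $W+1-\theta(v)$ added neighbours of colour $1$. So a majority update gives $v$ colour $1$ exactly if at least $\theta(v)$ of its neighbours in $H$ have colour $1$. ∎

#### A.2 Proof of Lemma 3

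Let $a=10^5$. By Friedman's theorem [9], for all large $M$ there is a simple $a$-regular graph $Y$ on $M$ vertices in which every adjacency eigenvalue but the largest has absolute value at most $2\sqrt{a-1}+1\le a/100$. In particular, $Y$ is connected. Replace each edge by two opposite arcs, which gives $L=aM$ arcs.

The graph $X$ has a vertex for every arc. It also has a vertex for every pair $(e,f)$ of arcs such that $e$ ends where $f$ starts, and this vertex is adjacent to $e$ and $f$. Thus $X$ has $O(M)$ vertices and maximum degree $\Delta=2a$. An Euler tour $e_1,\dots,e_L$ yields the induced path
$$e_1,\ (e_1,e_2),\ e_2,\ \dots,\ (e_{L-1},e_L),\ e_L .$$

By the BEST theorem [1], a connected digraph on $M$ vertices with all in- and out-degrees equal to $a$ has at least $((a-1)!)^M$ Euler tours starting with a given arc. There are at most $a$ possible last arcs. Since $(a-1)!\ge a(a/3)^a$, there is a set $\mathcal E$ of at least $(a/3)^L$ tours with a common first arc $z$ and a common last arc $z'$.

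Call a subset of $V(Y)$ *small* if it has at most $M/100$ elements. We use the standard estimate for walks in expanders (see [11]). Write the adjacency matrix of $Y$ as $A=(a/M)J+B$, where $J$ is the all-ones matrix and $\|B\|\le a/100$. For the coordinate projections $P_S$ and $P_{S'}$ onto small sets, this gives
$$\|P_SAP_{S'}\|\le \frac aM\sqrt{|S||S'|}+\frac a{100}\le\frac a{50}.$$
So, for any $L$ prescribed small sets, at most $M(a/50)^{L-1}$ walks with $L$ vertices have their $t$-th vertex in the $t$-th set for all $t$.

A *pattern* is a sequence $(S_1,\dots,S_L)$ of small sets. A tour *fits* the pattern if, for some non-decreasing map $\varphi\colon\{1,\dots,L\}\to\{1,\dots,L\}$, its $t$-th arc starts in $S_{\varphi(t)}$ for all $t$. There are at most $4^L$ such maps, and a tour is determined by the starting vertices of its arcs. A uniformly random tour from $\mathcal E$ therefore fits a given pattern with probability at most
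$$\frac{4^LM(a/50)^{L-1}}{(a/3)^L}\le M\cdot0.24^L\le4^{-L}.$$

Draw $2^M$ tours from $\mathcal E$ independently. There are at most $2^{ML}$ patterns. The probability that some $M$ of the drawn tours fit a common pattern is thus at most
$$2^{ML}\cdot2^{M^2}\cdot4^{-LM}<1 .$$
Fix an outcome in which this does not happen, and let the list consist of the corresponding paths.

Finally, consider a word of length at most $M^2$. Cut it into $L$ factors of length at most $\lceil M/a\rceil\le M/100$, and let $S_t$ be the set of starting vertices of the arcs in the $t$-th factor. Every tour whose path is contained in the word fits $(S_1,\dots,S_L)$. Hence the word contains fewer than $M$ members of the list. ∎
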